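\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,super]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Db}{\bar{\mathbf{D}}}
\newcommand{\db}{\bar{\mathbf{d}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\pto}{\xrightarrow{p}}

\title{An elementary proof of consistency and robust variance estimation for propensity score weighted Cox regression with multiple treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational comparisons of several treatments on a survival outcome are often summarized by marginal hazard ratios from a propensity score weighted Cox model. Zhao, Yang and Li showed that the weighted partial likelihood estimator is consistent, and gave a sandwich variance estimator that reflects the estimation of the weights. In this paper, we give a short, self-contained proof of their theorem. We linearize the score by computing one second moment, in which two units are deleted from the risk sets. We then obtain the limits of both matrices in the sandwich from the convergence of the score residuals, and consistency follows by concavity. The only limit theorems used are the ordinary law of large numbers and central limit theorem. The weights may be unbounded, and the probability of being at risk may vanish at the end of follow-up.
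\end{abstract}

\textbf{Keywords: balancing weights, causal inference, hazard ratio, leave-two-out, sandwich variance, survival analysis}

\section{Introduction}

Propensity score weighting is a standard way to remove confounding before fitting a Cox model\cite{cox} to observational survival data. With treatment indicators as the only predictors, the fitted coefficients estimate log marginal hazard ratios (MHRs) in a target population determined by the weights.\cite{li2018,li2019} The large-sample theory is harder than in the unweighted case. The weights depend on covariates that predict survival but are absent from the model, so the martingale argument of Andersen and Gill\cite{ag} does not apply. The terms of the score are not independent either, because they share the risk sets.

Lin and Wei\cite{linwei} approximated the score of a possibly misspecified Cox model by a sum of independent terms, and Binder\cite{binder} carried this over to survey weights. Breslow and Wellner\cite{bw} treated two-phase samples through weak convergence of a weighted empirical process. For two treatments, Shu et al.\cite{shu} accounted for estimated inverse probability weights by stacking the Cox and logistic scores, and Morita et al.\cite{morita} did so for other weights. Yang et al.\cite{yang} derived the asymptotic variance with known weights for use in power calculations. Zhao, Yang and Li\cite{zhao} stated the result for multiple treatments and general balancing weights; this is their Theorem 1 and our subject. Their proof computes the limit of the log partial likelihood from an integral representation and three moment identities, and establishes consistency first for known and then for estimated weights. Assuming that the risk-set averages converge uniformly in time, it then expands their ratio and replaces the empirical event measure by its limit. The error of this replacement, and the convergence of the two matrices in the sandwich, are left to standard theory.

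In this paper, we prove the same theorem, including these last two steps, by an elementary argument (Appendix \ref{sec:proof}). There are three simplifications. First, one factorization replaces the population calculations (Section \ref{sec:key}). Second, the score equals a sum of independent terms plus a single exact remainder, whose second moment we bound by deleting two units (Section \ref{sec:linear}). This needs neither an expansion of the ratio nor uniform convergence in time. Third, the derivative of the score is built from the same residuals as its estimated variance, so one lemma handles both (Section \ref{sec:matrices}). Consistency is then a consequence of concavity, and the limit of the partial likelihood is never computed (Section \ref{sec:end}).

The individual devices have precedents. Bounding a second moment by deleting observations goes back at least to Rogers and Wagner.\cite{rogers} Our use of it is closest to that of Chen, Syrgkanis and Austern,\cite{chen} who replaced Donsker conditions by leave-one-out stability in debiased machine learning. Lin et al.\cite{lwyy} wrote a Cox-type score as an integral against mean-zero processes that are not martingales. Cain and Lange\cite{cain} and Reid and Cr\'epeau\cite{reid} identified the influence of a unit on the score with its score residual. The use of concavity follows Andersen and Gill\cite{ag} and Hjort and Pollard.\cite{hp} No result of these papers is assumed below.

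\section{Weighted estimation of marginal hazard ratios}

\subsection{Marginal Cox model and estimator}

We use the setting of Zhao et al.\cite{zhao} A unit has covariates $X$, a treatment $Z\in\{0,\ldots,J\}$, and potential survival and censoring times $T(z)$ and $C(z)$. A factorial design is included by treating each combination as one level of $Z$. The data are independent copies $O_1,\ldots,O_n$ of $(U,\delta,Z,X)$, where $U=\min(T,C)$ and $\delta=\one\{T\le C\}$. Write $e_z(x)=\Pr(Z=z\mid X=x)$. The causal assumptions are, for every $z$: (A1) $T=T(Z)$ and $C=C(Z)$; (A2) $T(z)\perp\one\{Z=z\}\mid X$; (A3) $e_z(X)>0$; and (A4) $C(z)\perp\{T(z),X\}\mid Z=z$.

A tilting function $h\ge0$ with $0<E\,h(X)<\infty$ defines the weight $w=h(X)/e_Z(X)$ and the target survival functions
\[
S_z^w(t)=E[h(X)\one\{T(z)\ge t\}]/E\,h(X).
\]
The choices $h=1$, $h=e_{z'}$ and $h=(\sum_z1/e_z)^{-1}$ give the inverse probability weight (IPW), the weight for the treated (ATT) and the overlap weight (OW). The log MHRs $\tau^w=(\tau_1^w,\ldots,\tau_J^w)'$ are defined by the marginal Cox model, under which $S_z^w$ has hazard
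\begin{equation}\label{eq:model}
\lambda_z^w(t)=\lambda_0^w(t)\exp(\tau_z^w),\qquad \tau_0^w=0 .
\end{equation}
Let $\Lambda(t)=\int_0^t\lambda_0^w(u)\,du$. The propensity scores are modeled as $e_z(x;\gamma)\propto\exp(\gamma_z'x)$ with $\gamma_0=0$, which gives the weights $w_i(\gamma)=h(X_i;\gamma)/e_{Z_i}(X_i;\gamma)\ge0$. As in the appendix of Zhao et al., we assume that (A5) this model is correct, with true value $\gamma^*$ and $w_i(\gamma^*)=w_i$; and (A6) $C(z)\le T_0$ for a finite constant $T_0$.

Put $\theta=(\tau,\gamma)$ and $\theta^*=(\tau^w,\gamma^*)$. \emph{An omitted parameter is always set to its true value.} Let $\D_i=(\one\{Z_i=z\})_{z=1}^J$, $\mathbf e=(e_z)_{z=1}^J$ and $Y_i(t)=\one\{U_i\ge t\}$. With the convention $0/0=0$, define
\begin{align*}
r_i(t;\theta)&=w_i(\gamma)Y_i(t)e^{\tau'\D_i}, &
S^{(0)}(t;\theta)&=\frac1n\sum_i r_i(t;\theta),\\
p_i(t;\theta)&=\frac{r_i(t;\theta)}{nS^{(0)}(t;\theta)}, &
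\Db(t;\theta)&=\sum_i p_i(t;\theta)\D_i .
\end{align*}
Thus $p_i$ is the share of unit $i$ in the risk set. The estimator $\hat\theta=(\hat\tau^w,\hat\gamma)$ solves
\begin{equation}\label{eq:ee}
F_n(\theta):=\frac1n\sum_i\begin{pmatrix}\psi_i(\theta)\\ \pi_i(\gamma)\end{pmatrix}=\mathbf 0,
\end{equation}
where $\psi_i(\theta)=w_i(\gamma)\delta_i\{\D_i-\Db(U_i;\theta)\}$ and $\pi_i(\gamma)=\{\D_i-\mathbf e(X_i;\gamma)\}\otimes X_i$.

\subsection{Consistency and the sandwich variance estimator}

The score residual of unit $i$ is $a_i-b_i$, where
\begin{equation}\label{eq:ab}
a_i(\theta)=\delta_i\{\D_i-\Db(U_i;\theta)\},\qquad
b_i(\theta)=e^{\tau'\D_i}\sum_j\frac{w_j(\gamma)\delta_j\one\{U_j\le U_i\}}{nS^{(0)}(U_j;\theta)}\{\D_i-\Db(U_j;\theta)\}.
\end{equation}
Let $\Psi_i(\theta)=w_i(\gamma)\{a_i(\theta)-b_i(\theta)\}$, and let $\Phi_i(\theta)$ stack $\Psi_i(\theta)$ on $\pi_i(\gamma)$. The matrices in the sandwich estimator of Zhao et al. are
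\[
\A(\theta)=-\frac{\partial F_n(\theta)}{\partial\theta'},\qquad
\B(\theta)=\frac1n\sum_i\Phi_i(\theta)\Phi_i(\theta)' .
\]

Their theorem is stated under standard regularity conditions, which it does not list. We use the following, where $\dot w=\partial w/\partial\gamma$, $s(t)=E\,r(t)$ and $\db(t)=E[r(t)\D]/s(t)$.
\begin{itemize}
\item[(R1)] $\Lambda(T_0)<\infty$, that is, $S_z^w(T_0)>0$ for all $z$.
\item[(R2)] $w(\gamma)$ is continuously differentiable on an open neighborhood $\Gamma$ of $\gamma^*$, and $\sup_\Gamma w(\gamma)^2$, $\sup_\Gamma|\dot w(\gamma)|$ and $|X|^2$ have finite means.
\item[(R3)] The information matrices $\I_\tau=\int E[r(t)\{\D-\db(t)\}\{\D-\db(t)\}']\,d\Lambda(t)$ and $\I_\gamma=-E[\partial\pi/\partial\gamma']$ are positive definite.
\end{itemize}

\begin{theorem}[Zhao, Yang and Li]\label{thm:main}
Assume Model \eqref{eq:model}, (A1)--(A6) and (R1)--(R3). With probability tending to one, \eqref{eq:ee} has a unique solution $\hat\theta$. It satisfies $\hat\tau^w\pto\tau^w$ and
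\[
\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N(\mathbf 0,\Sigma),\qquad
\A(\hat\theta)^{-1}\B(\hat\theta)\{\A(\hat\theta)^{-1}\}'\pto\Sigma ,
\]
where $\Sigma=\A_*^{-1}\B_*(\A_*^{-1})'$, with $\A_*$ and $\B_*$ given in \eqref{eq:limits}.
\end{theorem}

Theorem \ref{thm:main} justifies the variance estimator $n^{-1}\A(\hat\theta)^{-1}\B(\hat\theta)\{\A(\hat\theta)^{-1}\}'$ and the resulting Wald intervals for the MHRs. Condition (R1) is already needed for the hazards $-(\log S_z^w)'$ to be defined through $T_0$. For the three weights above, $|\dot w|$ is at most a constant times $w|X|$. Hence (R2) reduces to $E|X|^2<\infty$ for OW, where $w\le1$. For IPW and ATT, $w(\gamma)\le(J+1)e^{2|\gamma||X|}$, so (R2) holds for bounded or Gaussian covariates, among others.

\section{Discussion}

The proof rests on the fact that two units hold a share of order $1/n$ of a risk set. Once they are deleted from the risk-set average, their contributions to the remainder of the score are uncorrelated. This takes the place of the martingale orthogonality that weighting destroys, and it requires only a second moment of the weights.

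Consistency of $\hat\gamma$, which Zhao et al.\cite{zhao} assume, is obtained along the way. We also do not use the customary condition that $s(t)$ is bounded away from zero,\cite{ag} which fails, for example, when censoring is uniform on $[0,T_0]$. The argument does rely on proportional hazards and on (A4), and we make no claim about covariate-dependent censoring.

\begin{thebibliography}{99}
\bibitem{cox} D. R. Cox. Regression models and life-tables. \emph{J. R. Stat. Soc. B}, 34:187--202, 1972.
\bibitem{li2018} F. Li, K. L. Morgan, and A. M. Zaslavsky. Balancing covariates via propensity score weighting. \emph{J. Am. Stat. Assoc.}, 113:390--400, 2018.
\bibitem{li2019} F. Li and F. Li. Propensity score weighting for causal inference with multiple treatments. \emph{Ann. Appl. Stat.}, 13:2389--2415, 2019.
\bibitem{ag} P. K. Andersen and R. D. Gill. Cox's regression model for counting processes: a large sample study. \emph{Ann. Stat.}, 10:1100--1120, 1982.
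\bibitem{linwei} D. Y. Lin and L. J. Wei. The robust inference for the Cox proportional hazards model. \emph{J. Am. Stat. Assoc.}, 84:1074--1078, 1989.
\bibitem{binder} D. A. Binder. Fitting Cox's proportional hazards models from survey data. \emph{Biometrika}, 79:139--147, 1992.
\bibitem{bw} N. E. Breslow and J. A. Wellner. Weighted likelihood for semiparametric models and two-phase stratified samples, with application to Cox regression. \emph{Scand. J. Stat.}, 34:86--102, 2007.
\bibitem{shu} D. Shu, J. G. Young, S. Toh, and R. Wang. Variance estimation in inverse probability weighted Cox models. \emph{Biometrics}, 77:1101--1117, 2021.
\bibitem{morita} H. Morita, S. Orihara, F. Shimizu, and M. Taguri. On the conservativeness of robust variance estimators in propensity score weighted Cox models. arXiv:2604.15104, 2026.
\bibitem{yang} C. Yang, B. Liu, and F. Li. Sample size and power calculations for causal inference with time-to-event outcomes. arXiv:2605.10088, 2026.
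\bibitem{zhao} Z. Zhao, C. Yang, and F. Li. Propensity score weighted Cox regression for survival outcomes in observational studies with multiple or factorial treatments. arXiv:2601.22572, 2026.
\bibitem{rogers} W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. \emph{Ann. Stat.}, 6:506--514, 1978.
\bibitem{chen} Q. Chen, V. Syrgkanis, and M. Austern. Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825, 2022.
\bibitem{lwyy} D. Y. Lin, L. J. Wei, I. Yang, and Z. Ying. Semiparametric regression for the mean and rate functions of recurrent events. \emph{J. R. Stat. Soc. B}, 62:711--730, 2000.
\bibitem{cain} K. C. Cain and N. T. Lange. Approximate case influence for the proportional hazards regression model with censored data. \emph{Biometrics}, 40:493--499, 1984.
\bibitem{reid} N. Reid and H. Cr\'epeau. Influence functions for proportional hazards regression. \emph{Biometrika}, 72:1--9, 1985.
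\bibitem{hp} N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.
\end{thebibliography}

\appendix
\section{Proof of Theorem 1}\label{sec:proof}

\subsection{Setup and notation}

Let $\Theta_n$ be the product of the closed balls of radius $n^{-1/4}$ around $\tau^w$ and $\gamma^*$, and write $\|f(\theta)\|=\sup_{\theta\in\Theta_n}|f(\theta)|$. Throughout, $n$ is large, and $\lesssim$ denotes inequality up to a constant that does not depend on $n$, $t$ or the data. The symbol $E_{12}$ denotes expectation with $O_1,O_2$ held fixed. Put $W_i=1+\sup_\Gamma w_i(\gamma)$, $G_z(t)=\Pr(C\ge t\mid Z=z)$, $N_i(t)=\delta_i\one\{U_i\le t\}$, and
\[
dM_i=w_i\,dN_i-r_i\,d\Lambda,\qquad d\nu_i=dN_i+Y_i\,d\Lambda .
\]
Then $|dM_i|\lesssim W_i\,d\nu_i$, and $\nu_i$ has mass at most $1+\Lambda(T_0)$. The population versions of \eqref{eq:ab} are
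\[
a_i^*=\delta_i\{\D_i-\db(U_i)\},\qquad b_i^*=e^{(\tau^w)'\D_i}\int_0^{U_i}(\D_i-\db)\,d\Lambda .
\]
Both are bounded functions of $O_i$. Let $\Psi_i^*=w_i(a_i^*-b_i^*)=\int(\D_i-\db)\,dM_i$, let $\Phi_i^*$ stack $\Psi_i^*$ on $\pi_i$, and set
\begin{equation}\label{eq:limits}
\A_*=\begin{pmatrix}\I_\tau&-E[(a^*-b^*)\dot w']\\ \mathbf 0&\I_\gamma\end{pmatrix},\qquad \B_*=E[\Phi^*\Phi^{*\prime}].
\end{equation}
After two preliminary lemmas, we linearize the score at $\theta^*$, find the limits of $\A$ and $\B$, and solve \eqref{eq:ee}.

\subsection{A weighting identity and a bound on risk-set shares}\label{sec:key}

\begin{lemma}[Weighting identity]\label{lem:id}
For each $z$, $E[\one\{Z=z\}\,dM(t)]=0$. Moreover, $G_z(t)\lesssim s(t)\lesssim\sum_jG_j(t)$.
\end{lemma}

\begin{proof}
By (A1) and (A4), and then by (A2) and (A3),
\begin{equation}\label{eq:factor}
E[w\one\{Z=z,\,T\ge t,\,C\ge u\}]=E[w\one\{Z=z,\,T(z)\ge t\}]\,G_z(u)=E\,h(X)\,S_z^w(t)\,G_z(u).
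\end{equation}
So in the weighted group $z$, the times $T$ and $C$ are independent and $T$ has hazard $\lambda_z^w$. By \eqref{eq:model}, both $E[\one\{Z=z\}w\,dN(t)]$ and $E[\one\{Z=z\}r(t)]\,d\Lambda(t)$ therefore equal $E\,h(X)\,S_z^w(t)G_z(t)\lambda_z^w(t)\,dt$. Also $s(t)=E\,h(X)\sum_ze^{\tau_z^w}S_z^w(t)G_z(t)$, which gives the bounds by (A6) and (R1).
\end{proof}

In particular $E\,\Psi^*=\mathbf 0$ and $E[w\,dN]=s\,d\Lambda$. Since $G_Z(U)>0$ almost surely, we have $s(U)>0$, and from now on we consider only times $t$ with $s(t)>0$. By (R2) and dominated convergence, $E\|r(t;\theta)-r(t)\|\to0$. The law of large numbers thus gives, for each fixed $t$ and fixed $O_1,O_2$,
\begin{equation}\label{eq:lln}
\|S^{(0)}(t;\theta)-s(t)\|+\|\Db(t;\theta)-\db(t)\|\pto0 .
\end{equation}

\begin{lemma}[Risk-set shares]\label{lem:share}
For $i=1,2$,
\[
\text{(i)}\quad E_{12}\|np_i(t;\theta)\|^2\lesssim\frac{W_i^2}{s(t)^2},\qquad\qquad
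\text{(ii)}\quad E\Big[\int\frac{d\nu_i}{s}\Bigm|X_i,Z_i\Big]\lesssim1 .
\]
\end{lemma}

\begin{proof}
(i) By \eqref{eq:factor} and (R1), $\Pr(Z=z,\,T\ge T_0,\,w>0)>0$. By continuity, there is $c>0$ such that the event $\mathcal E=\{T\ge T_0,\ \inf_{\Theta_n}w(\gamma)e^{\tau'\D}\ge c\}$ satisfies $\Pr(\mathcal E,Z=z)\ge c$ for all $z$ and all large $n$. Let $K$ count the units $l\ge3$ for which $\mathcal E$ occurs and $C_l\ge t$. By (A4), $K$ is binomial$(n-2,q)$ with $q\ge c\sum_zG_z(t)\gtrsim s(t)$. Each counted unit has $r_l(t;\theta)\ge c$ on $\Theta_n$, so $\|p_i(t;\theta)\|\lesssim W_i/(K+1)$. Finally,
\[
E\frac1{(K+1)^2}\le E\frac2{(K+1)(K+2)}=\frac{2}{n(n-1)q^2}\sum_{k=2}^n\binom nkq^k(1-q)^{n-k}\le\frac2{n(n-1)q^2}.
\]
(ii) We have $\int d\nu/s\le\one\{C\ge T\}/s(T)+\int\one\{C\ge t\}\,d\Lambda(t)/s(t)$. By (A4) and Lemma \ref{lem:id}, $\Pr(C\ge t\mid T,X,Z)=G_Z(t)\lesssim s(t)$, and the claim follows from (R1).
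\end{proof}

\subsection{Linear representation of the score}\label{sec:linear}

\begin{lemma}[Deleting two units]\label{lem:linear}
$n^{-1/2}\sum_i(\psi_i-\Psi_i^*)\to\mathbf 0$ in mean square.
\end{lemma}

\begin{proof}
Because $\sum_ir_i(t)\{\D_i-\Db(t)\}=\mathbf 0$, we have exactly
\[
\sum_i\psi_i=\sum_i\int(\D_i-\Db)\,dM_i=\sum_i\Psi_i^*-\sum_i\xi_i,\qquad \xi_i=\int g\,dM_i,\quad g=\Db-\db .
\]
By symmetry, $n^{-1}E|\sum_i\xi_i|^2=E|\xi_1|^2+(n-1)E[\xi_1'\xi_2]$. We show that both terms tend to zero.

Let $\Db^\circ$ be $\Db$ computed without units 1 and 2, and put $g^\circ=\Db^\circ-\db$ and $\xi_i^\circ=\int g^\circ dM_i$. Since $\Db=p_1\D_1+p_2\D_2+(1-p_1-p_2)\Db^\circ$,
\begin{equation}\label{eq:delete}
|g-g^\circ|\le2(p_1+p_2).
\end{equation}
Let $\epsilon_n(t)=[E_{12}\{|g(t)|+|g^\circ(t)|\}^2]^{1/2}$. As $|g|,|g^\circ|\le2$, we have $\epsilon_n\le4$, and $\epsilon_n(t)\to0$ for each $t,O_1,O_2$ by the law of large numbers. The Cauchy--Schwarz inequality and dominated convergence give
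\[
E|\xi_1|^2\lesssim E\Big[W_1^2\int\epsilon_n^2\,d\nu_1\Big]\to0 .
\]

Given $O_3,\ldots,O_n$, the vectors $\xi_1^\circ$ and $\xi_2^\circ$ are independent, and they have mean zero by Lemma \ref{lem:id}. Hence $E[\xi_1^{\circ\prime}\xi_2^\circ]=0$. Also $E[\xi_1'\xi_2^\circ]=E[\xi_1^{\circ\prime}\xi_2]$ by symmetry. Using these two facts, and then \eqref{eq:delete}, the Cauchy--Schwarz inequality for $E_{12}$ and Lemma \ref{lem:share}(i),
\[
n\big|E[\xi_1'\xi_2]\big|=n\big|E[(\xi_1-\xi_1^\circ)'(\xi_2+\xi_2^\circ)]\big|
\lesssim E\Big[W_1W_2(W_1+W_2)\int\frac{d\nu_1}{s}\int\epsilon_n\,d\nu_2\Big].
\]
The last integral is bounded and tends to zero. The factor in front of it has finite mean, by Lemma \ref{lem:share}(ii), the independence of the two units, and $EW^2<\infty$. Dominated convergence completes the proof.
\end{proof}

\subsection{Limits of the two matrices}\label{sec:matrices}

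\begin{lemma}[Convergence of the sandwich]\label{lem:matrices}
$\|\A(\theta)-\A_*\|+\|\B(\theta)-\B_*\|\pto0$.
\end{lemma}

\begin{proof}
The derivative of $\Db$ with respect to $r_i$ is $(\D_i-\Db)/(nS^{(0)})$. The chain rule and an exchange of the two sums give, with all terms evaluated at $\theta$,\footnote{If $S^{(0)}(U_j;\theta)=0$, then the nonnegative function $w_j$ vanishes at $\gamma$, and so does $\dot w_j$. Since $|\psi_j|\le2w_j$, the term $\psi_j$ then has derivative zero, in agreement with the convention $0/0=0$.}
\begin{equation}\label{eq:A}
\A(\theta)=\frac1n\sum_i\begin{pmatrix}w_ib_i\D_i'&-(a_i-b_i)\dot w_i'\\ \mathbf 0&-\partial\pi_i/\partial\gamma'\end{pmatrix}.
\end{equation}
So the $i$th summands of both $\A$ and $\B$ involve the other units only through $a_i$ and $b_i$. We claim that
\begin{equation}\label{eq:res}
\|a_1(\theta)-a_1^*\|\pto0,\qquad\|b_1(\theta)-b_1^*\|\pto0,\qquad\kappa_n:=1+\max_i\|b_i(\theta)\|^2=O_p(1).
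\end{equation}
The first part is \eqref{eq:lln} at $t=U_1$. For the others, fix one of the $J+1$ possible values $\mathbf v$ of $\D$, and put
\[
c_j(\theta)=\frac{w_j(\gamma)\delta_j\{\mathbf v-\Db(U_j;\theta)\}}{S^{(0)}(U_j;\theta)},\qquad
c_j^*=\frac{w_j\delta_j\{\mathbf v-\db(U_j)\}}{s(U_j)} .
\]
Then $b_i(\theta)=e^{\tau'\mathbf v}n^{-1}\sum_jc_j(\theta)\one\{U_j\le U_i\}$ whenever $\D_i=\mathbf v$, and $|c_1(\theta)|\lesssim\delta_1np_1(U_1;\theta)$. Given $O_1,O_2$, the variable $\|c_1(\theta)-c_1^*\|$ tends to zero in probability by \eqref{eq:lln}, and its root mean square is $\lesssim W_1\delta_1/s(U_1)$ by Lemma \ref{lem:share}(i). Its conditional mean therefore tends to zero. The bound $W_1\delta_1/s(U_1)$ is integrable by Lemma \ref{lem:share}(ii), so
\[
E\Big[\frac1n\sum_j\|c_j(\theta)-c_j^*\|\Big]=E\|c_1(\theta)-c_1^*\|\to0 .
\]
As $E|c_1^*|<\infty$, this gives $\kappa_n=O_p(1)$. It also lets us replace $c_j(\theta)$ by $c_j^*$ in $b_1(\theta)$. Given $O_1$, the law of large numbers and $E[w\,dN]=s\,d\Lambda$ yield $n^{-1}\sum_jc_j^*\one\{U_j\le U_1\}\pto\int_0^{U_1}(\mathbf v-\db)\,d\Lambda$. This proves \eqref{eq:res}.

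Now replace $(\theta,a_i,b_i)$ by $(\theta^*,a_i^*,b_i^*)$ in the $i$th summand of $\A$ or $\B$, and let $V_i$ be the norm $\|\cdot\|$ of the change. The $V_i$ are identically distributed, and $V_1\pto0$ by \eqref{eq:res} and continuity. Moreover $V_i\lesssim\kappa_nH_i$, where $H_i=W_i^2+\sup_\Gamma|\dot w_i(\gamma)|+|X_i|^2$ is integrable. Hence
\[
\frac1n\sum_iV_i\lesssim\kappa_n\cdot\frac1n\sum_i\min(V_i,H_i)\pto0,
\]
because $E\min(V_1,H_1)\to0$. The replaced summands are independent and identically distributed. Their means are $\A_*$ and $\B_*$, since $E[wb^*\D']=\int E[r(\D-\db)\D']\,d\Lambda=\I_\tau$. The law of large numbers completes the proof.
\end{proof}

\subsection{Consistency, asymptotic normality and variance estimation}\label{sec:end}

The $\Phi_i^*$ are independent, identically distributed and square integrable, with mean zero by Lemma \ref{lem:id} and (A5). Lemma \ref{lem:linear} and the central limit theorem give $\sqrt nF_n(\theta^*)\xrightarrow{d}\mathcal N(\mathbf 0,\B_*)$. By Lemma \ref{lem:matrices} and the mean value inequality, uniformly on $\Theta_n$,
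\begin{equation}\label{eq:expand}
F_n(\theta)=F_n(\theta^*)-\A_*(\theta-\theta^*)+o_p(1)\,|\theta-\theta^*| .
\end{equation}

To locate the solution, note that $\sum_i\pi_i(\gamma)$ is the gradient of the concave multinomial log-likelihood. Likewise, for fixed $\gamma$, $\sum_i\psi_i(\theta)$ is the gradient in $\tau$ of the concave function $\sum_iw_i(\gamma)\delta_i\{\tau'\D_i-\log S^{(0)}(U_i;\theta)\}$. If the outward derivative of a smooth concave function is negative everywhere on a sphere, then the function has a stationary point inside the sphere and none elsewhere. On the sphere $|\gamma-\gamma^*|=n^{-1/4}$, the lower block of \eqref{eq:expand} gives
\[
(\gamma-\gamma^*)'\frac1n\sum_i\pi_i(\gamma)=-(\gamma-\gamma^*)'\I_\gamma(\gamma-\gamma^*)+o_p(n^{-1/2}).
\]
By (R3), this is negative on the whole sphere with probability tending to one. So $\hat\gamma$ exists and lies inside, and the same block then gives $\hat\gamma-\gamma^*=O_p(n^{-1/2})$. Consequently, on the sphere $|\tau-\tau^w|=n^{-1/4}$, the upper block gives
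\[
(\tau-\tau^w)'\frac1n\sum_i\psi_i(\tau,\hat\gamma)=-(\tau-\tau^w)'\I_\tau(\tau-\tau^w)+o_p(n^{-1/2}),
\]
and $\hat\tau^w$ exists and lies inside for the same reason. Both roots are unique, because by Lemma \ref{lem:matrices} the diagonal blocks of $\A(\theta)$ are positive definite throughout $\Theta_n$ with probability tending to one.

Thus $\Pr(\hat\theta\in\Theta_n)\to1$, which proves consistency. Since $\A_*$ is invertible by (R3), setting $\theta=\hat\theta$ in \eqref{eq:expand} gives first $\hat\theta-\theta^*=O_p(n^{-1/2})$ and then
\[
\sqrt n(\hat\theta-\theta^*)=\A_*^{-1}\sqrt nF_n(\theta^*)+o_p(1)\xrightarrow{d}\mathcal N(\mathbf 0,\Sigma).
\]
Finally, Lemma \ref{lem:matrices} gives $\A(\hat\theta)\pto\A_*$ and $\B(\hat\theta)\pto\B_*$, so $\A(\hat\theta)^{-1}\B(\hat\theta)\{\A(\hat\theta)^{-1}\}'\pto\Sigma$. \qed

\end{document}
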